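# The Price of an Unknown Norm: Bundle Methods and Lower Bounds under Hölder Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle methods and universal gradient methods adapt to the Hölder exponent and constant of a convex function, but they measure smoothness in a norm chosen beforehand. We determine the worst-case cost of not knowing that norm. Let $F=f+h$ be convex, where $h$ is known and has bounded domain, and $f$ is $\nu$-Hölder smooth in an unknown norm. Suppose that some randomized method, designed for this norm, reaches accuracy $\epsilon$ on the whole smoothness class with $T$ oracle calls. For $\nu\in(0,1]$, we give one deterministic bundle method, with inputs $h$ and $\epsilon$ only, that reaches and certifies this accuracy with $\widetilde{\mathcal O}(T^{2+1/\nu})$ calls. For fixed $\nu$, the hidden factor is polylogarithmic in $T$ and the relative accuracy, and is independent of the dimension. The exponent $2+1/\nu$ is optimal in the worst case over $h$, even for randomized methods and Euclidean norms. In particular, the price for smooth problems is cubic. For $\nu=0$, no polynomial bound of this form exists. The lower bounds use explicit polytopes of polynomial dimension. All results count oracle calls, not arithmetic operations.

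## 1 Introduction

We study the oracle complexity of the problem
$$
F^\star=\min_{x\in\mathbb R^n}F(x),\qquad F(x):=f(x)+h(x).\tag{1}
$$
The convex function $f:\mathbb R^n\to\mathbb R$ is accessed through an oracle that returns $f(x)$ and a subgradient $g(x)$. The function $h$ is known, proper, lower semicontinuous and convex, and its domain $X$ is bounded. The main example is the indicator of a compact convex set. The difficulty of (1) is usually described by a Hölder condition
$$
\|g-g'\|_*\le L\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathbb R^n,\ g\in\partial f(x),\ g'\in\partial f(x'),\tag{2}
$$
where $\nu\in[0,1]$, $L>0$, $\|\cdot\|_*$ is the dual norm, and $0^0=1$.

Condition (2) involves an exponent, a constant and a norm. The first two need not be known. Universal gradient methods [4] and accelerated bundle-level methods [5] adapt to them. Liao and Zheng [1] recently showed that the null steps of the classical proximal bundle method do so as well, for every composite term $h$.

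The norm, however, is built into these methods through the proximal term. Its choice matters. The best rate depends on how the norm is positioned relative to $X$, and mismatched pairs can allow rates well beyond the classical ones [7–9]. Some methods use no norm at all. The conditional gradient method needs $\mathcal O((LD^{1+\nu}/\epsilon)^{1/\nu})$ calls for $\nu>0$ and every norm, where $D$ is the diameter of $X$ [12]. The center-of-gravity method needs $\widetilde{\mathcal O}(n)$ calls [13]. Neither bound compares the method with one that knows the norm. This leaves the following question: *if a problem class is easy when its norm is known, how hard can it become when the norm is withheld?*

### 1.1 Our contributions

We answer this question up to logarithmic factors; see Table 1. The benchmark is any randomized method that is given $h$, the norm, $\nu$ and $L$. It may query anywhere in $\mathbb R^n$ and has unlimited computing power.

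**Table 1.** Oracle calls needed for accuracy $\epsilon$ when $\operatorname{dom}h$ is bounded. For fixed $\nu$, tildes hide powers of $\log T$ and $\log(LD^{1+\nu}/\epsilon)$. The last row is a worst case over $h$ and the norm.

| Method | $\nu=0$ | $\nu\in(0,1)$ | $\nu=1$ |
|---|---|---|---|
| A method designed for the norm | $T$ | $T$ | $T$ |
| Algorithm 1 (Theorems 1 and 2) | see (3) | $\widetilde{\mathcal O}(T^{2+1/\nu})$ | $\widetilde{\mathcal O}(T^3)$ |
| Any method not given the norm (Theorem 3) | not polynomial in $T$ | $\widetilde\Omega(T^{2+1/\nu})$ | $\widetilde\Omega(T^3)$ |

We first introduce an inner bundle subroutine, `SliceBundle`, which has descent steps and null steps but no proximal term. It takes conditional gradient steps inside a slice of a level set of the bundle model. The linear forms that define the slice are learned from null steps. Our main observation is that a long list of learned forms can be turned into a hard instance for *every* method designed for the class. The list therefore stays short on easy classes. This yields the bound $\widetilde{\mathcal O}(T^{2+1/\nu})$, simultaneously for all norms and all $\nu\in(0,1]$.

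We then compare methods at different accuracies. Let $h$ be an indicator function and $\nu\in[0,1]$. If the benchmark attains error $\delta$ with $T$ calls, then for every $N\ge T$ our method attains error
$$
\widetilde{\mathcal O}\!\left(\frac{T^{1+2\nu}}{N^\nu}\,\delta\right)\tag{3}
$$
with $\widetilde{\mathcal O}(N)$ calls. At comparable budgets, the loss in accuracy is thus a factor $\widetilde{\mathcal O}(T^{1+\nu})$.

Finally, we show that both bounds are sharp. For every power of two $N\ge4$, we construct a polytope in dimension $\mathcal O(N^{12})$ and a family of Euclidean norms. With the norm known, the error after $T$ calls is $\widetilde{\mathcal O}(LT^{-1-2\nu})$. With the norm withheld, every randomized method has worst-case error $\widetilde\Omega(LN^{-\nu})$ after fewer than $N$ calls. For smooth functions, this is the difference between the rate $T^{-3}$ and the conditional gradient rate $T^{-1}$. The construction does not rule out a smaller price on particular feasible sets.

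### 1.2 Related work

Rates for the classical proximal bundle method were obtained in [2, 3] and extended to Hölder smoothness in [1]. Universally accelerated proximal bundle methods appear in [6]. These results use a prescribed Euclidean norm. For known mismatched $\ell_p$ and $\ell_q$ norms, nearly optimal rates were found in [7–9], and [7] bounds the Lipschitz case for general known pairs by a sequential shattering dimension. The affine-invariant method of [11] derives one norm from the feasible set, while [10] adapts within prescribed families of norms. To our knowledge, no earlier work compares one method with the minimax complexity of every norm on every feasible set, or proves that a polynomial loss is unavoidable.

Several ingredients of our proofs have earlier sources.

- Gap reduction through level sets comes from [15], and we follow the double-loop viewpoint of [1].
- The closest algorithm is that of Gladin [16], who runs a cutting-plane method in a subspace discovered from subgradients. That subspace is selected by a Euclidean threshold, and the bound is in terms of its dimension.
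- Triangular matrices and their determinants are a classical tool for comparing widths [17].
- Local smoothing of a maximum follows [18]. A leave-one-out estimate of near ties, similar to the one in Proposition 2, appears in [19].
- Our polytope is modeled on the tree examples that separate mistake bounds from VC dimension [21]. It uses the nearly orthogonal vectors of [22] and a chain argument for randomized methods as in [20].
- The fast method for a known norm combines Steiner points [23] with level acceleration [5]. This mechanism underlies the $\ell_1$ results of [9]; see also [8]. We prove the version we need and do not claim it as new.

### 1.3 Paper outline

Section 2 defines the benchmark and collects two tools. Section 3 presents the method and analyzes its inner loop. Section 4 proves the upper bounds, and Section 5 proves the matching lower bounds. Section 6 concludes. Two auxiliary lemmas are proved in the appendix.

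## 2 Preliminaries

We write $|\cdot|$ for the standard Euclidean norm. A norm is called Euclidean if it equals $|A\,\cdot|$ for an injective linear map $A$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 2.1 Smoothness classes and the benchmark

Let $\mathcal F(\|\cdot\|,\nu,L)$ be the class of convex functions satisfying (2). Set
$$
D:=\sup_{x,x'\in X}\|x-x'\|,\qquad H:=LD^{1+\nu}.
$$
Convexity and (2) give
$$
f(x+d)\le f(x)+\langle g(x),d\rangle+L\|d\|^{1+\nu}\qquad\text{for all }x,d\in\mathbb R^n.\tag{4}
$$
A *cut* is a convex combination of linearizations $f(x)+\langle g(x),\cdot-x\rangle$ with $x\in X$. By (4), every cut $\ell$ satisfies
$$
0\le f-\ell\le H\quad\text{on }X.\tag{5}
$$

**Definition 1.** Fix $h$, an integer $T\ge1$ and $\delta>0$. A class $\mathcal F$ is *$(T,\delta)$-solvable* if some randomized method makes at most $T$ oracle calls and, for every $f\in\mathcal F$, returns $\hat x$ with $F(\hat x)-F^\star\le\delta$ with probability at least $2/3$.

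This method may depend arbitrarily on $h$, $\mathcal F$, $T$ and $\delta$. We regard methods as measurable rules defined for all sequences of oracle answers.

### 2.2 Two tools

We use Grünbaum's inequality [14]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.

We also need a smooth maximum that ignores coordinates well below the largest one. The proof is in Appendix A.

**Lemma 1.** *Let $m\ge2$ and $\mu>0$. There are convex differentiable functions $S^I:\mathbb R^m\to\mathbb R$, indexed by nonempty sets $I\subseteq\{1,\dots,m\}$, such that $S^I$ depends only on the coordinates in $I$, and $S:=S^{\{1,\dots,m\}}$ has the following properties.*

1. *$\max_i a_i-\mu\le S(a)\le\max_i a_i$, and $\nabla S(a)$ lies in the unit simplex.*
2. *$\|\nabla S(a)-\nabla S(a')\|_1\le8\mu^{-1}\log(3m)\,\|a-a'\|_\infty$.*
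3. *If $a_i<\max_l a_l-\mu$ for every $i\notin I$, then $S$ and $S^I$ have the same value and gradient at $a$.*

To pass from Lipschitz to Hölder estimates, we use
$$
\min\{2,t\}\le2t^\nu\qquad(t\ge0,\ \nu\in[0,1]).\tag{6}
$$

## 3 Bundle iterations without a norm

### 3.1 A double-loop method

The outer loop stores a center $y\in X$ and a cut $\ell$. Their gap
$$
\operatorname{gap}(y,\ell):=F(y)-\min(\ell+h)
$$
is a computable upper bound on $F(y)-F^\star$. Each call to the inner loop either reduces the gap by a factor $7/8$ or reports that its budget was too small.

> **Algorithm 1** (outer loop). Input: $h$ and $\epsilon>0$.
>
> 1. Query any point of $X$, and let $\ell$ be the resulting cut. Choose $y\in\arg\min(\ell+h)$ and query $y$. Set $N=2$.
> 2. While $\operatorname{gap}(y,\ell)>\epsilon$, call `SliceBundle`$(y,\ell,N)$. If it succeeds, replace $(y,\ell)$ by its output. If it fails, keep $(y,\ell)$ and double $N$.
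> 3. Return $y$ and the certificate $\ell$.

The inner loop maintains a matrix $P$ with rows $w_1,\dots,w_k$. It starts with $k=0$, in which case $P$ maps onto the single point $\mathbb R^0$, whose volume is defined to be $1$.

> **Algorithm 2** (`SliceBundle`$(y,\ell_0,N)$).
>
> Set $\Delta=\operatorname{gap}(y,\ell_0)$, $\lambda=F(y)-\Delta/2$, $f_0=\ell_0$ and $K_0=\{f_0+h\le\lambda\}$. Let $P$ have no rows.
>
> For $j=1,\dots,2N$:
>
> 1. Let $c_j$ be the centroid of $PK_{j-1}$, and choose
> $$z_j\in\arg\min\{\langle g(y),x\rangle+h(x):\ x\in K_{j-1},\ Px=c_j\}.\tag{7}$$
> 2. Query $x_j=y+(z_j-y)/N$, and let $\ell_j$ be the linearization there. Set $f_j=\max\{f_{j-1},\ell_j\}$ and $K_j=\{f_j+h\le\lambda\}$.
> 3. If $F(x_j)\le F(y)-\Delta/(8N)$, set $y=x_j$ (*descent step*). Otherwise keep $y$ (*null step*).
> 4. If the step is null and $c_j\in PK_j$, append to $P$ the row
> $$w=\frac{g(x_j)-g(y)}{\tau_j},\qquad \tau_j:=\ell_j(z_j)+h(z_j)-\lambda.\tag{8}$$
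> 5. If $F(y)-\min(f_j+h)\le7\Delta/8$, stop with success. Return $y$ and a convex combination $\bar\ell$ of $\ell_0,\dots,\ell_j$ with $\min(\bar\ell+h)=\min(f_j+h)$.
>
> If the loop ends without success, report failure.

The aggregate cut $\bar\ell$ exists by the optimality condition $0\in\partial f_j+\partial h$ at a minimizer of $f_j+h$. Each iteration makes one oracle call, at a point of $X$.

Step 4 distinguishes two kinds of null step. If the new cut removes the whole slice, then the projection of the level set loses its centroid. Otherwise, the method adds a row and works with thinner slices from then on.

### 3.2 Basic inequalities in the subroutine

In the rest of this section and in Section 4, we assume $f\in\mathcal F(\|\cdot\|,\nu,L)$ and consider a call made by Algorithm 1. The initial gap is $f(y)-\ell(y)\le H$, and gaps never increase. Hence
$$
0<\Delta\le H,\qquad B:=32H/\Delta\ge32.
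$$
Throughout the call, $F(y)\le\lambda+\Delta/2$ and $\min(f_j+h)\ge\lambda-\Delta/2$. Thus, for $j=0$ and after every iteration $j$ that does not stop,
$$
F(y)>\lambda+\tfrac38\Delta,\qquad\min(f_j+h)<\lambda-\tfrac38\Delta.\tag{9}
$$

The next lemma shows that the rows are short in the unknown norm, while remaining linearly independent in a quantitative sense on $K_0$.

**Lemma 2 (Learned rows).** *At every null step, $\tau_j>0$. For each row $w_i$ there are points $p_i,p_i'\in K_0$ such that, with $d_i:=p_i-p_i'$,*
$$
\langle w_i,d_i\rangle\ge1,\qquad\langle w_l,d_i\rangle=0\quad(l<i).\tag{10}
$$
*Moreover,*
$$
\|w_i\|_*^{1+\nu}\le\frac{32L}{N^\nu\Delta},\qquad|\langle w_i,x-x'\rangle|\le B\quad(x,x'\in X).\tag{11}
$$

*Proof.* Consider a null step $j$, and put $e:=f(y)-\ell_j(y)\ge0$. The failed descent test and the convexity of $\ell_j+h$ give
$$
F(y)-\frac{\Delta}{8N}<F(x_j)\le\Big(1-\frac1N\Big)(F(y)-e)+\frac1N(\lambda+\tau_j).
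$$
Multiplying by $N$ and using (9), we obtain
$$
\tau_j>\Delta/4+(N-1)e\ge\Delta/4+Ne/2.\tag{12}
$$

Suppose this step creates $w_i$, and let $P$ be the matrix before the update. There is a point $z'\in K_j$ with $Pz'=c_j$. Take $p_i=z_j$ and $p_i'=z'$, so that $Pd_i=0$. Since $\ell_j(z')+h(z')\le\lambda$, we have
$$
\langle g(x_j),d_i\rangle+h(z_j)-h(z')\ge\tau_j.
$$
Since $z'$ is feasible in (7), we also have
$$
\langle g(y),d_i\rangle+h(z_j)-h(z')\le0.
$$
Subtracting proves (10).

By (12), $e\le\bar e:=2\tau_j/N$. Combining $\ell_j\le f$ with (4) at $y$ yields
$$
\langle g(x_j)-g(y),d\rangle\le\bar e+L\|d\|^{1+\nu}\qquad\text{for all }d.
$$
Maximizing over $\|d\|=(\bar e/L)^{1/(1+\nu)}$ gives $\|g(x_j)-g(y)\|_*^{1+\nu}\le2^{1+\nu}L\bar e^{\,\nu}$. Therefore
$$
\|w_i\|_*^{1+\nu}\le\frac{2^{1+2\nu}L}{N^\nu\tau_j}\le\frac{32L}{N^\nu\Delta}.
$$
Finally, $\|w_i\|_*D\le B^{1/(1+\nu)}\le B$. ∎

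For the first $k\ge1$ rows, the matrix $M=(\langle w_i,d_l\rangle)_{i,l\le k}$ is triangular by (10). It satisfies
$$
\det M\ge1,\qquad|M_{il}|\le B.\tag{13}
$$
By convexity, $K_0$ contains the points
$$
x(\xi):=\frac1k\sum_{l=1}^k\Big(\frac{p_l+p_l'}2+\frac{\xi_l}2\,d_l\Big),\qquad\|\xi\|_\infty\le1.\tag{14}
$$

### 3.3 Counting the null steps

**Proposition 1 (Inner-loop bound).** *Algorithm 2 is well defined. If it fails after creating $k$ rows, then $k\ge1$ and*
$$
N<3k\log(kB^2).
$$

*Proof.* Let $V_j$ be the volume of $PK_j$ after iteration $j$, taken in the current number $k$ of dimensions. Thus $V_0=1$.

Suppose iteration $j$ does not stop, and let $\bar x$ minimize $f_j+h$. On $K_0$, (5) gives $f_j+h\le\lambda+H$. Together with (9) and $H/B=\Delta/32$, this implies
$$
(1-B^{-1})\bar x+B^{-1}K_0\subseteq K_j.
$$
For $k\ge1$, the image of the set (14) under $P$ has volume $k^{-k}\det M$. Hence
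$$
V_j\ge(kB)^{-k}.\tag{15}
$$
In particular, the next centroid exists and lies in $PK_j$. The next subproblem (7) minimizes a lower semicontinuous function over a nonempty compact set. By induction, the subroutine is well defined.

Now consider a call that fails. By (9), it makes fewer than $N$ descent steps, and therefore more than $N$ null steps. Every $K_j$ is nonempty, so the first null step creates a row. The volume changes as follows.

- A descent step does not increase $V_j$.
- A null step that creates a row multiplies $V_j$ by at most $B$, by (11).
- At any other null step, the convex set $PK_j\subseteq PK_{j-1}$ misses the centroid of $PK_{j-1}$. Grünbaum's inequality gives $V_j\le(1-1/\mathrm e)V_{j-1}$.

If $n_0$ steps are of the third kind, then (15) gives $(kB)^{-k}\le B^k(1-1/\mathrm e)^{n_0}$. Thus $n_0\le2.2k\log(kB^2)$. Since $B\ge32$, we conclude that $N<k+n_0\le3k\log(kB^2)$. ∎

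**Remark 1 (Two classical regimes).** By (10) and (11), no row is created once $N^\nu\Delta>32H$. Also, $k\le n$, since the rows are linearly independent. Proposition 1 therefore shows that Algorithm 1 matches both the conditional gradient bound and the center-of-gravity bound, up to logarithmic factors.

## 4 Competing with methods that know the norm

### 4.1 Analysis outline

By Proposition 1, it suffices to bound the number $k$ of rows. Suppose the class is $(T,\epsilon)$-solvable and $k$ exceeds $T$ by a logarithmic factor. In this outline we suppress constants and logarithms.

Choose a random point of the form (14). By (13), we can select $8T$ rows whose values at this point are each uncertain at scale $1/T$, even when the other selected values are known. A smoothed maximum, with smoothing radius $1/T^2$, prevents a method with $T$ calls from learning all these values. After multiplication by $T\Delta$, the resulting error exceeds $\Delta>\epsilon$. By (11), the Hölder constant of this instance is at most about
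$$
T\Delta\cdot T^{2\nu}\cdot\frac{L}{N^\nu\Delta}=\frac{T^{1+2\nu}}{N^\nu}\,L.
$$
When $N\gg T^{2+1/\nu}$, the instance belongs to the class. This contradicts solvability.

### 4.2 From learned rows to hard instances

Set $\chi=0$ if $h$ is an indicator function, and $\chi=1$ otherwise. In both cases,
$$
\chi\ell_0+h\le\min(\chi\ell_0+h)+\chi\Delta\quad\text{on }K_0.\tag{16}
$$

**Proposition 2.** *Suppose $\mathcal F(\|\cdot\|,\nu,L)$ is $(T,\delta)$-solvable. If a call to Algorithm 2 creates at least $k$ rows, where $k\ge1$ satisfies $k\ge8T\log_2(2\sqrt k\,B)$, then*
$$
N^\nu\Delta\le C(\delta+\chi\Delta)\,k^{1+\nu}\,T^\nu\log^2k.\tag{17}
$$

*Proof.* **Step 1: selecting rows.** Let $r_1,\dots,r_k$ be the rows of $M$. For $J\subseteq\{1,\dots,k\}$, let $\Phi(J)$ be $2^{|J|}$ times the $|J|$-dimensional volume of the parallelepiped spanned by $\{r_i:i\in J\}$, with $\Phi(\emptyset)=1$. Choose $J$ to maximize $\Phi$. By (13) and Hadamard's inequality,
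$$
2^k\le\Phi(J)\le(2\sqrt k\,B)^{|J|}.
$$
Hence $|J|\ge m:=8T$. Comparing $J$ with $J\setminus\{i\}$ shows that each $r_i$, $i\in J$, is at distance at least $1/2$ from the span of the other rows in $J$. Fix $I\subseteq J$ with $|I|=m$. The same distance bound holds within $I$.

**Step 2: the random instance.** Put
$$
\sigma=\frac1{\sqrt{2\log(40k)}},\qquad\gamma=\frac{\sigma}{4k},\qquad\mu=\frac\gamma m,\qquad\alpha=\frac{8(\delta+\chi\Delta)}{\gamma}.
$$
Draw $\xi\in\mathbb R^k$ with independent $\mathcal N(0,\sigma^2)$ coordinates. Using the formula in (14), let $b_i=\langle w_i,x(\xi)\rangle$ for $i\in I$.

Up to an additive constant, $b_i=\langle r_i,\xi\rangle/(2k)$. By Step 1, the law of $b_i$ given the other $b_l$ is Gaussian with standard deviation at least $\gamma$. Its conditional density is therefore at most $0.4/\gamma$.

Apply Lemma 1 with $2m$ coordinates and radius $\mu$, and define
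$$
f_b(x):=\chi\ell_0(x)+\alpha\,S\Big(\big(\pm(\langle w_i,x\rangle-b_i)\big)_{i\in I}\Big).
$$
Let $\eta=\max_{i\in I}\|w_i\|_*$ and $\Gamma=8\log(6m)/\mu$. Lemma 1, (6) and (11) give
$$
\|\nabla f_b(x)-\nabla f_b(x')\|_*\le\alpha\eta\min\{2,\Gamma\eta\|x-x'\|\}\le\frac{64\alpha\Gamma^\nu}{N^\nu\Delta}\,L\|x-x'\|^\nu.
$$
Since $k\ge m$, the number $64\alpha\Gamma^\nu$ is at most the right side of (17) for a suitable $C$. If (17) were false, every $f_b$ would therefore belong to the class. We show that this contradicts solvability.

**Step 3: one coordinate stays hidden.** Run any method with $T$ calls on $f_b$, using a seed independent of $\xi$. Write $R_i(x)=|\langle w_i,x\rangle-b_i|$. Say that $i$ *leads* at $x$ if $R_i(x)>\max_{l\in I\setminus\{i\}}R_l(x)$.

At most one index leads at each query. Hence there is a fixed $i\in I$ for which the event
$$
E_1=\{i\text{ leads at some query}\}
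$$
has probability at most $T/m=1/8$.

Run the method again, with the same seed, on the function obtained by deleting the two coordinates of $i$ as in Lemma 1. Denote its queries by $\tilde x_1,\dots,\tilde x_T$ and its output by $\tilde x$. These points, and the numbers $Q_t=\max_{l\in I\setminus\{i\}}R_l(\tilde x_t)$, depend only on the seed and on $(b_l)_{l\ne i}$. Define
$$
\begin{aligned}
E_2&=\{R_i(\tilde x_t)\in[Q_t-\mu,Q_t]\text{ for some }t\},\\
E_3&=\{R_i(\tilde x)\le\gamma/4\},\\
E_4&=\{\|\xi\|_\infty>1\}.
\end{aligned}
$$
The density bound gives $\mathbb P(E_2)\le2T\mu\cdot0.4/\gamma=0.1$ and $\mathbb P(E_3)\le0.2$. The Gaussian tail bound gives $\mathbb P(E_4)\le2k\exp(-1/(2\sigma^2))=0.05$. Thus, with probability greater than $1/2$, none of the four events occurs.

In that case the two runs coincide. Indeed, suppose their $t$-th queries agree. The absence of $E_1$ and $E_2$ implies $R_i(\tilde x_t)<Q_t-\mu$, so Lemma 1 gives identical answers. By induction, the output $\hat x$ on $f_b$ equals $\tilde x$, and hence $R_i(\hat x)>\gamma/4$.

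**Step 4: the error.** On the same event, Lemma 1 and $\mu\le\gamma/8$ yield
$$
f_b(\hat x)+h(\hat x)>\min(\chi\ell_0+h)+\alpha\gamma/8=\min(\chi\ell_0+h)+\chi\Delta+\delta.
$$
On the other hand, $x(\xi)\in K_0$, and all arguments of $S$ vanish at $x(\xi)$. By (16),
$$
\min(f_b+h)\le\min(\chi\ell_0+h)+\chi\Delta.
$$
The error thus exceeds $\delta$ with probability greater than $1/2$ over $b$ and the seed. The same holds for some fixed $b$, contrary to Definition 1. ∎

### 4.3 Overall complexity

All logarithmic factors below are powers of
$$
\Lambda:=1+\log T+\log(1+H/\epsilon).
$$

**Lemma 3 (Failed calls).** *Suppose the class is $(T,\delta)$-solvable. If a call made by Algorithm 1 fails, then*
$$
N\le C\Lambda^2T\qquad\text{or}\qquad N^\nu\Delta\le C\Lambda^4T^{1+2\nu}(\delta+\chi\Delta).\tag{18}
$$

*Proof.* Every call has $\Delta>\epsilon$, so $\log B\le C\Lambda$. For a sufficiently large absolute constant $C_1$, the integer $k_*=\lceil C_1\Lambda T\rceil$ satisfies $k_*\ge8T\log_2(2\sqrt{k_*}\,B)$. Also, $\log k_*\le C\Lambda$.

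If the call creates fewer than $k_*$ rows, Proposition 1 gives the first inequality. Otherwise, Proposition 2 with $k=k_*$ gives the second. ∎

**Lemma 4 (Outer-loop bound).** *Let $\bar N\ge1$. If every failed call has $N\le\bar N$, then Algorithm 1 makes at most $C\Lambda\bar N$ oracle calls.*

*Proof.* The parameter $N$ never exceeds $2\bar N$. The costs of the failed calls form a geometric sum bounded by $4\bar N$. Each successful call costs at most $4\bar N$ and multiplies the gap by at most $7/8$. The initial gap is at most $H$, so there are at most $8\Lambda$ successful calls. ∎

**Theorem 1 (Overall complexity).** *Let $h$ be proper, lower semicontinuous and convex, with bounded domain. Let $f\in\mathcal F(\|\cdot\|,\nu,L)$ for some norm and some $\nu\in(0,1]$. If this class is $(T,\epsilon)$-solvable, then Algorithm 1 returns $(y,\ell)$ with $F(y)-F^\star\le\operatorname{gap}(y,\ell)\le\epsilon$ after at most*
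$$
(C\Lambda)^{1+4/\nu}\;T^{2+1/\nu}
$$
*oracle calls.*

*Proof.* Apply Lemma 3 with $\delta=\epsilon<\Delta$. Since $\delta+\chi\Delta\le2\Delta$, either alternative in (18) implies $N\le(C\Lambda^4T^{1+2\nu})^{1/\nu}$. Now apply Lemma 4. ∎

For constrained problems we have $\chi=0$. This allows different accuracies for the two methods and also covers $\nu=0$.

**Theorem 2 (Comparison at two accuracies).** *Let $h$ be the indicator of a nonempty compact convex set, and let $f\in\mathcal F(\|\cdot\|,\nu,L)$ with $\nu\in[0,1]$. Suppose this class is $(T,\delta)$-solvable. There is an absolute constant $C_0$ such that, whenever $N_0\ge1$ and*
$$
\epsilon\ge C_0\Lambda^4\,\frac{T^{1+2\nu}}{N_0^\nu}\,\delta,
$$
*Algorithm 1 stops after at most $C\Lambda(N_0+\Lambda^2T)$ oracle calls.*

*Proof.* Let $C_0$ be the constant in the second inequality of (18). Since $\Delta>\epsilon$ and $\chi=0$, that inequality is impossible for $N\ge N_0$. Every failed call therefore has $N\le\max\{N_0,C\Lambda^2T\}$, and Lemma 4 applies. ∎

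Algorithm 1 does not use the class or the benchmark. Both theorems therefore hold for all classes containing $f$ at once. Theorem 1 also shows that, for fixed $\nu>0$, randomization and queries outside $X$ can give at most a polynomial advantage, up to factors of $\Lambda$.

**Remark 2 (Cost of an iteration).** Besides the convex problems involving $h$, Algorithm 2 computes the centroid of a $k$-dimensional projection, which can be expensive. The proof uses the centroid only to obtain a constant reduction in volume. We make no claim about arithmetic complexity.

## 5 Matching lower bounds

### 5.1 A polytope and a family of Euclidean norms

Let $N\ge4$ be a power of two. Choose a prime $p$ with $2^{16}N^6\le p\le2^{17}N^6$. Set $n=p^2$, and index the coordinates of $\mathbb R^n$ by $\mathbb F_p^2$.

For a word $v\in\mathbb F_p^j$, $1\le j\le N$, let $u_v\in\mathbb R^n$ be $p^{-1/2}$ times the indicator of the graph of the polynomial
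$$
t^j+v_1t^{j-1}+\dots+v_j.
$$
Distinct words give distinct polynomials, which agree at no more than $N$ points. Thus
$$
|u_v|=1,\qquad0\le\langle u_v,u_{v'}\rangle\le N/p\quad(v\ne v').\tag{19}
$$
Words that differ only in their last letter give disjoint graphs, and hence orthogonal vectors.

For $s\in\mathbb F_p^N$, write $s|j$ for its prefix of length $j$. Define
$$
x_s:=\sum_{j=1}^Nu_{s|j},\qquad X:=\operatorname{conv}\{\pm x_s:s\in\mathbb F_p^N\},\qquad W_sx:=\big(\langle u_{s|j},x\rangle\big)_{j=1}^N.
$$
Let $h$ be the indicator of $X$. By (19), $|x_s|^2\le2N$. If the longest common prefix of $s$ and $s'$ has length $J$, then
$$
W_sx_{s'}=\mathbf 1_J+r_{s,s'},\qquad r_{s,s'}\in[0,N^2/p]^N,\tag{20}
$$
where $\mathbf 1_J$ consists of $J$ ones followed by zeros. So, although there are $p^N$ points $x_{s'}$, each map $W_s$ sends them close to only $N+1$ vectors.

We turn $W_s$ into a Euclidean norm using the Haar basis of $\mathbb R^N$. This orthogonal basis contains the all-ones vector. For every dyadic interval of length at least two, it also contains the vector equal to $1$ on the left half, $-1$ on the right half and $0$ elsewhere. Let $Qa$ be the coefficient vector of $a$ in this basis, and put $m_N=1+\log_2N$.

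Each coordinate lies in the support of $m_N$ basis vectors. Each coefficient is a signed average of entries of $a$. Finally, $Q\mathbf 1_J$ has at most $m_N$ nonzero entries. Consequently,
$$
\|a\|_\infty\le\sqrt{m_N}\,|Qa|,\qquad\|Qa\|_\infty\le\|a\|_\infty,\qquad|Q\mathbf 1_J|\le\sqrt{m_N}.\tag{21}
$$
Define
$$
A_sx:=\Big(\sqrt{m_N}\,QW_sx,\ \frac{x}{8N}\Big),\qquad\|x\|_s:=|A_sx|.
$$
By (21),
$$
\|x\|_s\ge\max\Big\{\|W_sx\|_\infty,\ \frac{|x|}{8N}\Big\}.\tag{22}
$$
Fix $\nu\in[0,1]$ and $L>0$, and write $\mathcal F_s=\mathcal F(\|\cdot\|_s,\nu,L)$.

### 5.2 The rate when the norm is known

For a standard Gaussian vector $\xi$ and fixed vectors $\zeta_1,\dots,\zeta_J$, we have
$$
\mathbb E\max_{j\le J}\langle\xi,\zeta_j\rangle^2\le4\log(2J)\max_j|\zeta_j|^2.\tag{23}
$$
This follows from Jensen's inequality and $\mathbb E\exp(Z^2/4)=\sqrt2$ for $Z\sim\mathcal N(0,1)$. The next lemma is proved in Appendix B.

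**Lemma 5.** *Let $X$ be any nonempty compact convex set with $X=-X$. Let $\|x\|=|Ax|$ be a Euclidean norm, and set $\omega^2=\mathbb E\max_{x\in X}\langle\xi,Ax\rangle^2$. Then $D\le2\omega$. For every $T\ge1$, a deterministic method given $A$ minimizes every $f\in\mathcal F(\|\cdot\|,\nu,L)$ over $X$ with at most $T$ calls and error at most*
$$
CL\,\omega^{1+\nu}\,\frac{\log^4(2T)}{T^{1+2\nu}}.
$$

**Proposition 3.** *For the polytope of Section 5.1 and each norm $\|\cdot\|_s$, we have $\omega\le C\log^{3/2}N$.*

*Proof.* By (20),
$$
A_sx_{s'}=\big(\sqrt{m_N}\,Q\mathbf 1_J,\ 0\big)+\Big(\sqrt{m_N}\,Qr_{s,s'},\ \frac{x_{s'}}{8N}\Big).
$$
The first term takes at most $N+1$ values, each of length at most $m_N$. The second takes at most $p^N$ values, each of squared length at most
$$
\frac{m_NN^5}{p^2}+\frac1{32N}\le\frac1N.
$$
The triangle inequality in $L^2$ and (23) give
$$
\omega\le2m_N\sqrt{\log(2N+2)}+2\sqrt{\log(2p^N)/N}\le C\log^{3/2}N.\qquad\blacksquare
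$$

### 5.3 The rate when the norm is unknown

**Proposition 4.** *For every randomized method that makes fewer than $N$ calls anywhere in $\mathbb R^n$, there are $s\in\mathbb F_p^N$ and a differentiable $f\in\mathcal F_s$ on which its error is at least $cL(N\log N)^{-\nu}$ with probability at least $3/4$.*

*Proof.* **Step 1: the functions.** Define
$$
a_0(x)=\sqrt{\frac1{64}+\frac{|x|^2}{64N^2}},\qquad a_j(x)=1-\frac j{2N}-\langle u_{s|j},x\rangle\quad(1\le j\le N).
$$
Let $\varphi_s=S(a_0,\dots,a_N)$, with smoothing radius $\mu=1/(8N)$. This function is convex, because $S$ is convex and nondecreasing in each coordinate. At $x_s$ we have $a_0\le1/4$ and $a_j\le0$ for $j\ge1$. Hence
$$
\min_X\varphi_s\le1/4.\tag{24}
$$

By (22), every $a_j$ is $1$-Lipschitz in $\|\cdot\|_s$. Moreover, $\nabla^2a_0\preceq8(8N)^{-2}I$, so $\nabla a_0$ is $8$-Lipschitz from $\|\cdot\|_s$ to its dual. Lemma 1 now gives
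$$
\|\nabla\varphi_s(x)-\nabla\varphi_s(x')\|_{s,*}\le\min\{2,\Gamma\|x-x'\|_s\},\qquad\Gamma:=64N\log(3N+3)+8.
$$
By (6), $f_s:=L\varphi_s/(2\Gamma^\nu)$ belongs to $\mathcal F_s$. It therefore suffices to prove an error of at least $1/8$ on $\varphi_s$.

**Step 2: one new letter per query.** Call a point $x$ *blind to level $j$* if
$$
|\langle u_{s|j},x\rangle|\le\frac{|x|}{128N^2}.
$$
Suppose $x$ is blind to the levels $t,\dots,N$, where $1\le t\le N$. There are two cases.

- If $|x|\le16N$, these inner products are at most $1/(8N)$ in absolute value. Then $a_t(x)-a_j(x)\ge1/(4N)>\mu$ for all $j>t$. Also, $\varphi_s(x)\ge a_N(x)-\mu\ge3/8$.
- If $|x|>16N$, then for all $j\ge t$,
$$
a_0(x)-a_j(x)\ge\frac{|x|}{8N}\Big(1-\frac1{16N}\Big)-1>\mu.
$$
Also, $\varphi_s(x)\ge a_0(x)-\mu\ge3/8$.

In both cases $\varphi_s(x)\ge3/8$. By Lemma 1, the oracle answer at $x$ equals that of the truncated function $S^{\{0,\dots,t\}}(a_0,\dots,a_N)$, which depends only on $s|t$.

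**Step 3: a random word.** Choose $s$ uniformly. We may assume that the method makes exactly $N-1$ calls. Simulate it by answering call $t$ with the function truncated at level $t$. Denote the simulated queries by $\tilde x_1,\dots,\tilde x_{N-1}$ and the simulated output by $\tilde x_N$. Each $\tilde x_t$ depends only on the seed and on $s|(t-1)$.

Fix $j\ge t$, and condition on the seed and on $s|(j-1)$. Then $\tilde x_t$ is fixed, while $u_{s|j}$ is uniform over $p$ orthonormal vectors. By Bessel's inequality, $\tilde x_t$ fails to be blind to level $j$ with probability at most $2^{14}N^4/p$.

There are at most $N^2$ pairs $(t,j)$, and $p\ge2^{16}N^6$. Hence, with probability at least $3/4$, every $\tilde x_t$ is blind to all levels $j\ge t$. On this event, Step 2 shows by induction that the simulation agrees with the run on $\varphi_s$. Its output has value at least $3/8$, so its error is at least $1/8$ by (24). Averaging gives a fixed $s$ with the same probability bound. ∎

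### 5.4 Comparison of the upper and lower bounds

**Theorem 3 (Price of an unknown norm).** *For every power of two $N\ge4$, there are a symmetric polytope $X\subset\mathbb R^n$, with $n\le2^{34}N^{12}$, and finitely many Euclidean norms $\|\cdot\|_s$, in each of which $X$ has diameter at most $C\log^{3/2}N$. With $h$ the indicator of $X$, the following hold for all $\nu\in[0,1]$ and $L>0$.*

1. *For every $s$ and $T\ge1$, a deterministic method given $s$ makes at most $T$ calls and has error at most*
$$
CL\,\frac{\log^3N\,\log^4(2T)}{T^{1+2\nu}}
$$
*on the whole class $\mathcal F(\|\cdot\|_s,\nu,L)$.*

2. *Consider any randomized method that is given $X$, $\nu$, $L$ and the family of norms, but not $s$. If it makes fewer than $N$ calls, then on some function in one of these classes its error is at least $cL(N\log N)^{-\nu}$ with probability at least $3/4$.*

*Proof.* The diameter bound and the first statement follow from Lemma 5 and Proposition 3. The second statement is Proposition 4. ∎

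For every $T\le N$, the ratio of these two errors is $T^{1+2\nu}/N^\nu$, up to powers of $\log N$. This matches the factor in Theorem 2. We now compare the two methods at equal accuracy.

**Corollary 1 (Optimality of the exponent).** *Fix $\nu\in(0,1]$ and $0<a<2+1/\nu$, or fix $\nu=0$ and any $a>0$. No randomized method that is not given the norm can reach accuracy $\epsilon$ with probability $2/3$, on all compact convex sets and all $(T,\epsilon)$-solvable classes of exponent $\nu$, using*
$$
T^a\cdot\operatorname{polylog}(n,T,H/\epsilon)
$$
*oracle calls.*

*Proof.* Take the construction of Theorem 3, and let $\epsilon$ be half the error bound in its second statement. By the first statement, every class in the family is $(T,\epsilon)$-solvable with
$$
T=\big\lceil C_2N^{\nu/(1+2\nu)}\log^8N\big\rceil,
$$
where $C_2$ is a sufficiently large absolute constant. The quantities $n$, $T$ and $H/\epsilon$ are polynomially bounded in $N$. The proposed number of calls is therefore at most $N^{a\nu/(1+2\nu)}\operatorname{polylog}N$, uniformly in $s$. For large $N$ this is less than $N$, which contradicts the second statement. ∎

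## 6 Conclusion

Adapting to the norm differs from adapting to the Hölder exponent and constant, since it can carry a polynomial cost. For composite problems with bounded domain and $\nu\in(0,1]$, withholding the norm raises a complexity of $T$ to $T^{2+1/\nu}$ in the worst case, up to logarithmic factors. One deterministic bundle method attains this bound for all norms and exponents. For $\nu=0$, the loss in oracle calls is not polynomially bounded, while for constrained problems the worst-case loss in accuracy at comparable budgets is of order $T$, up to logarithmic factors. We have not determined the smallest dimension in which these separations occur, or the price on structured feasible sets such as flow and matching polytopes.

## Appendix A. Proof of Lemma 1

Let $r=1+1/\log(3m)\in(1,2)$, and define
$$
S^I(a):=\max\Big\{\langle\pi,a\rangle-\frac\mu2\|\pi\|_r^2:\ \pi\ge0,\ \sum_i\pi_i=1,\ \pi_i=0\text{ for }i\notin I\Big\}.
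$$
For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ [24]. Also, $\|\pi\|_1\le m^{1-1/r}\|\pi\|_r\le\mathrm e\|\pi\|_r$. The penalty is therefore strongly convex with respect to $\|\cdot\|_1$, with modulus $\mu/(\mathrm e^2\log(3m))$.

It follows that the maximizer is unique and equals $\nabla S^I(a)$. Adding the optimality inequalities at $a$ and $a'$ gives the second statement. The first follows from $\|\pi\|_r\le1$ on the simplex.

On the simplex, the partial derivatives of $\frac12\|\pi\|_r^2$ are $\|\pi\|_r^{2-r}\pi_i^{r-1}\in[0,1]$. If $a_i<a_l-\mu$ and $\pi_i>0$, then moving a small mass from $i$ to $l$ increases the objective. Under the hypothesis of the third statement, the maximizer for $S$ is thus supported in $I$. It is then also the maximizer for $S^I$. ∎

## Appendix B. Proof of Lemma 5

For $x\in X$, we have $\|x\|^2=\mathbb E\langle\xi,Ax\rangle^2\le\omega^2$. Hence $D\le2\omega$.

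**Movement of Steiner points.** For a nonempty compact convex set $K\subseteq X$, let $\phi_K(\xi)=\max_{x\in K}\langle\xi,Ax\rangle$. This function is Lipschitz, and its gradient lies in $AK$ almost everywhere. By Gaussian integration by parts, there is a unique point $\operatorname{st}(K)\in K$ with
$$
A\operatorname{st}(K)=\mathbb E\,\nabla\phi_K(\xi)=\mathbb E[\xi\,\phi_K(\xi)].
$$

Let $X=K_0\supseteq\dots\supseteq K_{2J}\ne\emptyset$ be compact convex sets, and put $z_j=\operatorname{st}(K_j)$. For suitable unit vectors $\zeta_j$,
$$
\|z_{j-1}-z_j\|=\mathbb E\big[\langle\zeta_j,\xi\rangle(\phi_{K_{j-1}}-\phi_{K_j})(\xi)\big].
$$
The differences of support functions are nonnegative, and their sum is at most $2\phi_X$. The Cauchy–Schwarz inequality and (23) give
$$
\sum_{j=1}^{2J}\|z_j-z_{j-1}\|\le2\,\mathbb E\Big[\phi_X(\xi)\max_j|\langle\zeta_j,\xi\rangle|\Big]\le R:=4\omega\sqrt{\log(4J)}.\tag{25}
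$$

**One phase.** Let $J\ge2$ and $\theta=1/J$. Suppose we have a point $y\in X$ and a lower bound $\underline f\le\min_Xf$. Put $\Delta=f(y)-\underline f$, $\lambda=f(y)-\Delta/2$, $K_0=X$ and $z_0=\operatorname{st}(X)$. For $j=1,\dots,2J$, do the following.

1. Query $(1-\theta)y+\theta z_{j-1}$, obtaining the linearization $\ell_j$. Set $K_j=K_{j-1}\cap\{\ell_j\le\lambda\}$.
2. If $K_j$ is empty, replace $\underline f$ by $\lambda$ and end the phase.
3. Otherwise, set $z_j=\operatorname{st}(K_j)$, query $y'=(1-\theta)y+\theta z_j$, and keep the better of $y$ and $y'$.

If the phase ends in the second step, the new gap is at most $\Delta/2$. Otherwise, (4) gives at every iteration
$$
f(y')\le(1-\theta)f(y)+\theta\lambda+L\theta^{1+\nu}\|z_j-z_{j-1}\|^{1+\nu}.
$$
By (25), at least $J$ iterations have $\|z_j-z_{j-1}\|\le R/J$. Put $E=LR^{1+\nu}J^{-1-2\nu}$. Each of these iterations multiplies $\max\{f(y)-\lambda-E,0\}$ by at most $1-\theta$, and no iteration increases it. In either case, the gap after the phase is at most
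$$
\frac\Delta2+\frac{\Delta}{2\mathrm e}+E\le\frac34\Delta+E.\tag{26}
$$

**Repeating the phases.** Query the origin, and let $y$ minimize the resulting linearization over $X$. Take that minimum as $\underline f$. By (4), the initial gap is at most $L\omega^{1+\nu}\le J^3E$. By (26), after $\lceil11\log J\rceil$ phases the gap is at most $5E$. The total number of calls is at most $2+4J\lceil11\log J\rceil$.

Choose $J=\lfloor T/(100\log(2T))\rfloor$. If $J\ge2$, this uses at most $T$ calls, and
$$
5E\le CL\,\omega^{1+\nu}\,\frac{\log^4(2T)}{T^{1+2\nu}}.
$$
If $J<2$, then $T$ is bounded by an absolute constant. The initial point $y$, obtained with one call, already satisfies the stated bound. ∎
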